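# Ought-implies-Can Postulates in Deontic STIT Logic: Completeness, Complexity at Depth One, and Undecidability at Depth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Berkel and Lyon gave sound and complete labelled calculi for sixteen deontic STIT systems accommodating different readings of Ought-implies-Can (OiC), and left terminating proof-search open. We replace their four optional frame conditions by an arbitrary finite set of *postulates*, which are modal formulae describing the ideal worlds of a moment. Each such set receives a sound and complete cut-free calculus. If no postulate nests deontic operators, as holds for the sixteen systems and for their ten formalized OiC readings, then proof-search terminates with a derivation or a counter-model of at most exponential size. For every consistent set of this kind we determine the complexity of validity. With one agent it is coNP-complete if ideal worlds are confined to the current moment, and PSPACE-complete otherwise. With several agents it is coNEXPTIME-complete. The bound on nesting is sharp: for every number of agents, some finite set of postulates of deontic depth two has an undecidable logic.

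**Keywords:** Deontic logic, STIT logic, Ought implies can, Labelled sequent calculus, Decidability, Complexity

## 1 Introduction

The logic of 'Seeing To It That' (STIT) [2] describes the choices of independent agents, and its deontic extensions [8, 13] describe which choices ought to be made. It is therefore a natural setting for the principle of *Ought-implies-Can* (OiC). Van Berkel and Lyon [5] formalized ten readings of this principle. They combined four optional frame conditions into sixteen systems $\mathsf{DS}_n\mathsf X$, and their main theorem supplies each with a sound and complete labelled calculus $\mathsf{G3DS}_n\mathsf X$. Its proof uses a non-terminating search, and they left open terminating proof-search with counter-model extraction.

The closest later result is due to Lyon and van Berkel [12]. They give terminating proof-search for traditional deontic STIT logic, the strongest of the sixteen, and for its limited-choice variants, which we do not treat. That logic was already known to be decidable [13]. Balbiani, Herzig and Troquard [1] determined the complexity of non-deontic STIT logic. In all these cases a single moment suffices for a counter-model. Weak readings of OiC, by contrast, let ideal worlds lie at other moments.

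This paper makes three contributions. First, we observe that the ten readings and the four frame conditions are instances of a single notion, that of a *postulate* (Sects. 2 and 3). We extend the theorem of [5] to every finite set of postulates (Sect. 4). That first-order frame conditions admit labelled calculi over an enlarged vocabulary is known from Dyckhoff and Negri [6]. Our rules keep the conditions in modal form, which the subsequent arguments need.

Second, we prove that proof-search terminates when the postulates are *flat*, i.e. do not nest deontic operators (Sect. 4). For the sixteen systems the procedure returns derivations in the original calculi, which solves the problem left in [5]. With two or more agents, the result covers infinitely many logics.

Last, we find the exact complexity of every consistent logic given by finitely many flat postulates, and show that depth two already permits undecidability (Sect. 5). The role of flatness has precedents in Lewis's decidability theorem for non-iterative logics [11] and in Gorín and Schröder's depth thresholds for self-referential modal languages [7].

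## 2 A Common Form for Ought-implies-Can Principles

We read $\Box\phi$ as '$\phi$ is settled', $[i]\phi$ as 'agent $i$ sees to it that $\phi$', and $\otimes_i\phi$ as '$\phi$ ought to be the case for $i$'. The duals are $\Diamond$, $\langle i\rangle$ and $\ominus_i$.

Consider a principle $\otimes_i\phi\to\pi(\phi)$ whose consequent is monotone in $\phi$. It holds for all propositions exactly when $\pi$ holds of the strongest obligatory proposition, the set of $i$'s ideal worlds. We name that set $q_i$. The final formalizations in [5] then take the following form.

| Reading | Principle | Postulate |
|---|---|---|
| OiLP | $\otimes_i\phi\to\ominus_i\phi$ | $\ominus_iq_i$ |
| OiAP | $\otimes_i\phi\to\Diamond\phi$ | $\Diamond q_i$ |
| OiA | $\otimes_i\phi\to\Diamond[i]\phi$ | $\Diamond[i]q_i$ |
| OiO* | $\otimes_i\phi\wedge\Diamond\neg\phi\to\Diamond\phi\wedge\Diamond\neg\phi$ | $\Diamond q_i$ |
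| OiA+O* | $\otimes_i\phi\wedge\Diamond\neg\phi\to\Diamond[i]\phi\wedge\Diamond\phi\wedge\Diamond\neg\phi$ | $\Diamond[i]q_i$ |
| OiCtrl* | $\otimes_i\phi\wedge\Diamond[i]\neg\phi\to\Diamond[i]\phi\wedge\Diamond[i]\neg\phi$ | $\Box\langle i\rangle q_i\vee\Diamond[i]q_i$ |
| OiNA | $\otimes_i\phi\to\otimes_i\Diamond[i]\phi$ | $\otimes_i\Diamond[i]q_i$ |

For the starred rows, move the second conjunct of the antecedent to the right and use the validities $\Box\phi\to\Diamond[i]\phi$ and $\Diamond[i]\phi\to\Diamond\phi$. The remaining readings, OiV\*, OiR\* and OiNC, hold in the minimal logic [5] and need no postulate. We work with normal modalities throughout; for a non-normal treatment of OiC see [4].

## 3 Deontic STIT Logics for Postulates

### 3.1 Minimal Frames

We recall the setting of [5].

**Definition 3.1 (Language).** Let $Ag=\{1,\dots,n\}$ with $n\ge1$. The language $\mathcal L_n$ is generated from literals $p,\neg p$ ($p\in Atm$) by $\wedge,\vee,\Box,\Diamond,[i],\langle i\rangle,\otimes_i,\ominus_i$ ($i\in Ag$). Negation is defined by dualization. A formula is *deontic* if it begins with some $\otimes_i$ or $\ominus_i$. The *depth* of a formula is the maximal nesting of these operators in it.

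**Definition 3.2 (Frames and models).** A *$\mathsf{DS}_n$-frame* is a non-empty set $W$ with relations $R_\Box,R_{[i]},R_{\otimes_i}$ such that:

- **C1** $R_\Box$ is an equivalence relation. Its classes are the *moments*.
- **C2** Each $R_{[i]}\subseteq R_\Box$ is an equivalence relation. Its classes are the *$i$-choices*.
- **C3** Any $n$ choices within a moment, one for each agent, have a common world.
- **D1** $R_{\otimes_i}(w)$ depends only on the moment of $w$.

A *model* adds a valuation $V$ of $Atm$. The modalities have their usual Kripke semantics.

For a moment $m$, put $O_0(m)=m$ and $O_i(m)=R_{\otimes_i}(w)$, where $w\in m$.

### 3.2 Frames Expanded with Postulates

**Definition 3.3 (Postulates).** A *postulate* is a formula built as in Def. 3.1 from new atoms $q_0,\dots,q_n$ instead of $Atm$. It is *flat* if its depth is at most one, and *positive* if it contains no $\neg q_k$. Formulae of $\mathcal L_n$ are called *plain*. We write $w\Vdash_m\psi$ if $\psi$ is true at $w$ when each $q_k$ denotes $O_k(m)$. The moment $m$ stays fixed during evaluation, and is irrelevant for plain $\psi$.

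**Definition 3.4 (The logics $\mathsf{DS}_n\mathsf P$).** Let $\mathsf P$ be a finite set of postulates. A *$\mathsf P$-frame* is a $\mathsf{DS}_n$-frame in which $w\Vdash_m\pi$ for all moments $m$, all $w\in m$ and all $\pi\in\mathsf P$. The logic $\mathsf{DS}_n\mathsf P$ consists of the plain formulae valid on all $\mathsf P$-frames. We call $\mathsf P$ *flat* if all its members are, and *consistent* if it has a frame.

The optional conditions of [5] are flat postulates, imposed for each $i\in Ag$:

| | Condition on each moment $m$ | Postulate |
|---|---|---|
| **D2** | $O_i(m)\neq\emptyset$ | $\ominus_iq_i$ |
| **D3** | $O_i(m)\subseteq m$ | $\otimes_iq_0$ |
| **D4** | $O_i(m)$ is a union of $i$-choices | $\otimes_i[i]q_i$ |
| **D5** | $O_i(m)$ includes an $i$-choice | $\ominus_i[i]q_i$ |

For $\mathsf X\subseteq\{\mathbf{D2},\dots,\mathbf{D5}\}$, let $\mathsf P_{\mathsf X}$ be the corresponding set. Its frames are exactly the $\mathsf{DS}_n\mathsf X$-frames.

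A positive postulate $\pi$ defines the same frames as the axiom
$$\Box p_0\wedge\otimes_1p_1\wedge\dots\wedge\otimes_np_n\to\pi(p_0,\dots,p_n).$$
Indeed, the antecedent holds in $m$ iff $V(p_k)\supseteq O_k(m)$ for all $k$, and $\pi$ is monotone.

**Example 3.5.** For $n\geq2$, put $\theta_0=q_0$ and $\theta_{j+1}=\langle1\rangle(q_1\wedge\langle2\rangle(q_2\wedge\theta_j))$. Take the single moment $\{0,\dots,k\}^2$, where agents 1 and 2 choose the two coordinates and all others have one choice. Let $O_1$ consist of the pairs $(a,a)$ and $O_2$ of the pairs $(a+1,a)$. By induction, $\theta_j$ holds at $(a,b)$ iff $a+j\le k$. So this frame validates the axiom for $\Diamond\theta_j$ iff $j\le k$. The flat postulates $\Diamond\theta_j$ therefore define pairwise distinct logics.

## 4 Deontic STIT Calculi for Postulates

### 4.1 The Calculi

A *sequent* $\mathcal R\vdash\Gamma$ consists of finite multisets $\mathcal R$ of relational atoms $R_\Box xy$, $R_{[i]}xy$, $R_{\otimes_i}xy$ and $\Gamma$ of labelled formulae $x:\phi$. A sequent without labels is treated as containing one arbitrary label. A *$\mathsf P$-counter-model* is a model on a $\mathsf P$-frame, with a map $I$ from labels to worlds, making all of $\mathcal R$ true and all of $\Gamma$ false. A sequent is *$\mathsf P$-valid* if it has none.

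Let $\sim_i$ be the equivalence relation on labels generated by the $R_{[i]}$-atoms. Let $\sim$ be the one generated by all $R_\Box$- and $R_{[i]}$-atoms. Read from conclusion to premise, the calculus $\mathsf{G3DS}_n$ of [5] has the following rules.

- $(\mathsf{id})$: a sequent containing $x:p$ and $x:\neg p$ is initial.
- $(\vee)$: replace $x:\phi\vee\psi$ by $x:\phi,\ x:\psi$.
- $(\wedge)$: replace $x:\phi\wedge\psi$ by $x:\phi$ in one premise and by $x:\psi$ in the other.
- $(\Box),([i]),(\otimes_i)$: for the respective operator $\alpha$, replace $x:\alpha\phi$ by $y:\phi$ and add $R_\alpha xy$, with $y$ fresh.
- $(\Diamond),(\langle i\rangle),(\ominus_i)$: given $x:\Diamond\phi$, $x:\langle i\rangle\phi$ or $x:\ominus_i\phi$, add $y:\phi$, provided that, respectively, $x\sim y$, $x\sim_iy$ or $R_{\otimes_i}xy\in\mathcal R$.
- $(\mathsf{IOA})$: if $x_1\sim\dots\sim x_n$, add $R_{[1]}x_1y,\dots,R_{[n]}x_ny$, with $y$ fresh.
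- $(\mathsf{D1}_i)$: given $R_{\otimes_i}xz$ and $x\sim y$, add $R_{\otimes_i}yz$.

Inside derivations we also allow *indexed atoms* $q_k^x$, denoting $O_k(m)$ for the moment $m$ of $I(x)$. We obtain $\psi^x$ by replacing each $q_k$ in $\psi$ with $q_k^x$. Fresh labels must not occur as indices either. A sequent is *plain* if all its formulae are.

**Definition 4.1 (The calculi $\mathsf{G3DS}_n\mathsf P$).** Write $R_0$ for $R_\Box$ and $R_i$ for $R_{\otimes_i}$. The calculus $\mathsf{G3DS}_n\mathsf P$ adds to $\mathsf{G3DS}_n$, for $\pi\in\mathsf P$ and $0\le k\le n$, the rules
$$\frac{\mathcal R\vdash x:\neg\pi^x,\Gamma}{\mathcal R\vdash\Gamma}(\pi)\qquad
\frac{\mathcal R,R_kxy\vdash y:\neg q_k^x,\Gamma}{\mathcal R\vdash y:\neg q_k^x,\Gamma}(\neg q_k)\qquad
\frac{}{\mathcal R\vdash y:q_k^x,\Gamma}(q_k)$$
The initial sequents $(q_k)$ require $x\sim y$ if $k=0$, and $R_kxy\in\mathcal R$ otherwise.

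These rules are local: unlike the system of rules [15] used for **D5** in [5], they put no global restriction on derivations.

**Example 4.2.** To derive OiA from $\Diamond[i]q_i$, start with $\vdash x:\ominus_i\neg p,\ x:\Diamond[i]p$. Rule $(\pi)$ adds $x:\Box\langle i\rangle\neg q_i^x$, and $(\Box)$ gives $R_\Box xy$ and $y:\langle i\rangle\neg q_i^x$. Then $(\Diamond)$ and $([i])$ give $R_{[i]}yz$ and $z:p$. Next, $(\langle i\rangle)$ and $(\neg q_i)$ give $R_{\otimes_i}xz$. Finally $(\ominus_i)$ adds $z:\neg p$, and the sequent is initial.

**Theorem 4.3 (Soundness and Completeness).** *For every finite set $\mathsf P$ of postulates, a plain sequent is derivable in $\mathsf{G3DS}_n\mathsf P$ iff it is $\mathsf P$-valid.*

*Proof.* See Appendix A. ∎

### 4.2 Proof-Search

Fix a plain sequent $\Lambda$ with $\ell$ labels. Let $\Sigma$ consist of $q_1,\dots,q_n$, the subformulae of members of $\mathsf P$, and the subformulae of $\neg\phi$ for each $x:\phi$ in $\Lambda$. Put $\sigma=|\Sigma|$.

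A *task* is a bottom-up rule application to labels of the current branch, identified up to the choice of its fresh label. The *fair search* starts from $\Lambda$ and keeps a queue on each branch. A task joins the queue when it first becomes applicable, and tasks are executed in order. A task that would merely repeat a relational atom is discarded. A branch ends when it reaches an initial sequent.

For a finite or infinite branch $B$, let $\mathcal R_B$ and $\Gamma_B$ collect everything occurring on $B$, and compute $\sim$ and $\sim_i$ from $\mathcal R_B$. Order the labels by introduction, with those of $\Lambda$ first. The next definition records what $B$ requires to be true.

**Definition 4.4 (Claims).** For $\psi\in\Sigma$, write $y\rhd_x\psi$ if one of the following holds.

1. $y':\neg\psi^{x'}\in\Gamma_B$ for some $x'\sim x$ and some $y'$. Here we require $y'\sim_iy$ if $\psi$ begins with $[i]$ or $\langle i\rangle$, $y'\sim y$ if it begins with another modality, and $y'=y$ otherwise.
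2. $\psi=q_i$ with $i\geq1$, and $R_{\otimes_i}xy\in\mathcal R_B$.

The *profile* $D(x)$ is the set of deontic $\psi\in\Sigma$ with $x\rhd_x\psi$.

We fold a branch by identifying labels with the same claims, and by letting moments with the same profile share their outside ideal worlds. Within one moment this is the usual STIT filtration [1, 2].

**Definition 4.5 (Folds).** Let $Y$ be an initial segment of the labels of $B$ containing those of $\Lambda$. All labels below range over $Y$. Each *node* $a$ has a *base* label $x_a$ and a set of labels $S_a\ni x_a$.

- There is one *root node* for each $\sim$-class containing a label of $\Lambda$. Its base is the least such label, and $S_a$ consists of the bases of all root nodes.
- Let $\delta=\ominus_i\chi\in D\subseteq\Sigma$. Suppose there are $x\not\sim v$ with $D(x)=D$, $v\rhd_xq_i$ and $v\rhd_x\chi$, and take the lexicographically least such pair. Then there are two nodes $(D,\delta,0)$ and $(D,\delta,1)$, each with base $v$, *source* $x$, and $S_a=\{v,x\}$.

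Define a partial map $s$ on pairs of nodes. If $a=b$, or both are root nodes, put $s(a,b)=x_a$. If $b\ne a$ and $b$ has the form $(D(x_a),\delta,\varepsilon)$, let $s(a,b)$ be the source of $b$. Whenever $s(a,b)$ is defined,
$$s(a,b)\in S_b,\qquad D(s(a,b))=D(x_a),\qquad s(a,b)\sim x_b\iff a=b.\tag{1}$$

The *$a$-type* of a label $y\sim x_a$ is $\{(x,\psi)\in S_a\times\Sigma: y\rhd_x\psi\}$. The worlds of $\mathrm{Fold}(B,Y)$ are the pairs $(a,t)$ where $t$ is the $a$-type of some label $y\sim x_a$. Further:

- $(a,t)\,R_\Box\,(b,t')$ iff $a=b$.
- $(a,t)\,R_{[i]}\,(b,t')$ iff $a=b$ and $t,t'$ contain the same pairs $(x,[i]\chi)$ and $(x,\langle i\rangle\chi)$.
- $(a,t)\,R_{\otimes_i}\,(b,t')$ iff $s(a,b)$ is defined and $(s(a,b),q_i)\in t'$.
- $(a,t)\in V(p)$ iff $(x_a,p)\in t$.
- A label $x$ of $\Lambda$ is interpreted by its root node $a$ paired with its $a$-type.

After each step of the fair search, the *loop-check* tests whether some $\mathrm{Fold}(B,Y)$ of the current branch is a $\mathsf P$-counter-model of $\Lambda$. If so, the search stops and returns it. For fixed $n$ and $\mathsf P$ this takes time polynomial in the size of $B$, since there is one fold per initial segment, with at most $(\ell+2\sigma|Y|)|Y|$ worlds.

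**Theorem 4.6 (Termination).** *Let $\mathsf P$ be finite and flat. On every plain sequent $\Lambda$, the fair search with loop-check terminates. It returns either a derivation of $\Lambda$ in $\mathsf{G3DS}_n\mathsf P$, or a $\mathsf P$-counter-model with at most $\ell2^{\ell\sigma}+\sigma2^{3\sigma+1}$ worlds. If $\mathsf P=\mathsf P_{\mathsf X}$, erasing the formulae with indexed atoms and dropping repeated sequents turns the derivation into one in the calculus $\mathsf{G3DS}_n\mathsf X$ of [5].*

*Proof.* See Appendix A. ∎

We claim no bound on the running time of this search. The upper bounds below come from separate algorithms.

## 5 A Formal Analysis of the Logics

### 5.1 A Taxonomy by Complexity

**Theorem 5.1 (Trichotomy).** *Fix $n$ and a finite, flat, consistent $\mathsf P$. Deciding $\mathsf P$-validity, of plain formulae or of plain sequents, is*

1. *coNP-complete if $n=1$ and every $\mathsf P$-frame satisfies **D3**;*
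2. *PSPACE-complete if $n=1$ and some $\mathsf P$-frame violates **D3**;*
3. *coNEXPTIME-complete if $n\ge2$.*

*The problem remains in coNEXPTIME when $n$ (in unary) and a finite flat $\mathsf P$ are part of the input.*

*Proof.* See Appendix B. ∎

**Corollary 5.2.** *$\mathsf{DS}_1\mathsf X$ is coNP-complete if $\mathbf{D3}\in\mathsf X$, and PSPACE-complete otherwise. For $n\geq2$, every $\mathsf{DS}_n\mathsf X$ is coNEXPTIME-complete.*

*Proof.* One world that is ideal for itself satisfies all four conditions. Two one-world moments, each the sole ideal of the other, satisfy all but **D3**. ∎

Completeness holds at every depth, but decidability does not.

**Theorem 5.3 (Undecidability).** *For every $n\geq1$ there is a finite set $\mathsf P$ of postulates of depth at most two such that $\mathsf{DS}_n\mathsf P$ is undecidable. For $n\geq2$ the postulates can be chosen positive.*

*Proof.* See Appendix C. ∎

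### 5.2 Exact (In)Dependencies of OiC Principles

The endorsement principle of [5] asks which readings of OiC commit one to others. By Theorem 5.1, this is decidable for all readings given by flat postulates. Moreover, each reading can now be studied in the logic of its own postulate.

**Proposition 5.4.** *Over $\mathsf{DS}_n$-frames, the implications*
$$\mathsf{OiA}\Rightarrow\mathsf{OiCtrl}^*\Rightarrow\mathsf{OiAP}\Rightarrow\mathsf{OiLP}$$
*hold and are strict. OiNA neither implies nor follows from any of the four.*

*Proof.* The implications are immediate from the postulates in Sect. 2. The frames below give the separations for agent 1. Every other agent $j$ has one choice per moment and $O_j(m)=m$.

| Frame | Holds | Fails |
|---|---|---|
| One moment, one choice $\{w,v\}$, $O_1=\{w\}$ | OiCtrl* | OiA |
| One moment, choices $\{w,v\},\{u\}$, $O_1=\{w\}$ | OiAP | OiCtrl* |
| Two one-world moments, each the sole ideal of the other | OiLP | OiAP |
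| One world, $O_1=\emptyset$ | OiNA | OiLP |
| Moments $\{w\},\{v,u\}$ with one choice each, and ideal sets $\{w,v\},\{v,u\}$ respectively | OiA | OiNA |

∎

The sixteen systems cannot exhibit the last separation. By the third frame, any $\mathsf{DS}_n\mathsf X$ containing OiA has $\mathbf{D3}\in\mathsf X$. Under **D3**, $\Diamond[i]\phi$ implies $\otimes_i\Diamond[i]\phi$, so that logic also contains OiNA. The independence of OiA and OiNA stated in [5] thus holds for the principles themselves, though not for the calculi assigned to them there.

## 6 Conclusion

We extended the soundness and completeness theorem of [5] to all finite sets of postulates. For flat sets we obtained terminating proof-search, exponential counter-models and, in the consistent case, the exact complexity. At depth two, undecidable logics appear.

Two questions remain. Our undecidable single-agent logic uses non-positive postulates, and we do not know whether positive single-agent postulates of depth two always give decidable logics. It would also be useful to extend the classification to primitive deliberative obligations.

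## Appendix A. Soundness, Completeness and Termination Proofs

**Lemma A.1 (Soundness).** *Every sequent derivable in $\mathsf{G3DS}_n\mathsf P$ is $\mathsf P$-valid.*

*Proof.* If $I$ makes $\mathcal R$ true, then $\sim$-related labels denote worlds of one moment, and $\sim_i$-related labels denote worlds of one $i$-choice. Hence initial sequents have no counter-model.

A counter-model of a conclusion yields one of a premise. For the logical rules this is the truth clause, with a fresh label sent to a witness. That label is not an index in the conclusion, so no indexed atom changes its value. For $(\mathsf{IOA})$ and $(\mathsf{D1}_i)$ use **C3** and **D1**. For $(\pi)$, the formula $\neg\pi^x$ is false at $I(x)$ on every $\mathsf P$-frame. For $(\neg q_k)$, falsity of $y:\neg q_k^x$ means that $R_kxy$ is true. ∎

In the fair search, relational atoms, literals and formulae beginning with $\Diamond,\langle i\rangle,\ominus_i$ are never removed. Any other formula is removed only by its own task. So a waiting task stays applicable, and on an infinite branch every task is eventually treated. The queue is never empty, since $(\mathsf{IOA})$ applies to the newest label.

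For an infinite branch $B$, let $M_B$ have the labels of $B$ as worlds, with $R_\Box={\sim}$ and $R_{[i]}={\sim_i}$. Let $R_{\otimes_i}$ be given by $\mathcal R_B$, and put $V(p)=\{y\mid y:\neg p\in\Gamma_B\}$. This construction follows [5, 14]. Write $\bar x$ for the moment of $x$.

**Lemma A.2.** *For any finite $\mathsf P$ and infinite branch $B$, the following hold in $M_B$.*

- **H1** *Whether $y\rhd_x\psi$ depends on $x$ only through $\bar x$, and not at all if $\psi$ is plain. It depends on $y$ only through its $i$-choice if $\psi$ begins with $[i]$ or $\langle i\rangle$, and only through $\bar y$ if $\psi$ begins with another modality.*
- **H2** *If $\psi$ is a literal and $y\rhd_x\psi$, then $y\Vdash_{\bar x}\psi$. In particular, $y\rhd_xq_i$ iff $R_{\otimes_i}xy$, for $i\ge1$.*
- **H3** *Each $\rhd_x$ satisfies the left-to-right direction of the truth clauses for $\wedge$, $\vee$ and all modalities.*
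- **H4** *$y\rhd_x\pi$ for all $\pi\in\mathsf P$ and $y\sim x$. Also $x\rhd_x\neg\phi$ for all $x:\phi$ in $\Lambda$.*

*Consequently $M_B$, with the identity interpretation, is a $\mathsf P$-counter-model of $\Lambda$.*

*Proof.* **C1** and **C2** hold by definition. **C3** and **D1** hold because all $(\mathsf{IOA})$ and $(\mathsf{D1}_i)$ tasks are treated. H1 follows from Def. 4.4 and **D1**.

For H2, recall that no sequent on $B$ is initial. This settles $p$ and $\neg p$. If $y:\neg q_k^{x'}\in\Gamma_B$ with $x'\sim x$, then $R_kx'y\in\mathcal R_B$ by $(\neg q_k)$, so $y\in O_k(\bar x)$. Claims by clause 2 are true by definition. If $y:q_k^{x'}\in\Gamma_B$, the side condition of $(q_k)$ never holds, so $y\notin O_k(\bar x)$.

For H3, apply the rule for the labelled formula witnessing the claim. Suppose, for instance, that $y\rhd_x\otimes_i\chi$ and $R_{\otimes_i}yz$. Then $y':\ominus_i\neg\chi^{x'}\in\Gamma_B$ for some $y'\sim y$ and $x'\sim x$. By **D1** we have $R_{\otimes_i}y'z$, so $(\ominus_i)$ adds $z:\neg\chi^{x'}$, and $z\rhd_x\chi$. If instead $y\rhd_x\ominus_i\chi$, then $(\otimes_i)$ creates $z$ with $R_{\otimes_i}y'z$ and $z:\neg\chi^{x'}$, and **D1** gives $R_{\otimes_i}yz$. The other modalities are treated in the same way, using that $\sim$ and $\sim_i$ are equivalence relations. The Boolean cases are direct.

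H4 holds because $\Gamma_B$ contains each $y:\neg\pi^y$ and each formula of $\Lambda$.

By H2, H3 and induction, $y\rhd_x\psi$ implies $y\Vdash_{\bar x}\psi$. The last assertion now follows from H4. ∎

**Proof of Theorem 4.3.** Soundness is Lemma A.1. If $\Lambda$ is $\mathsf P$-valid, the fair search has no infinite branch by Lemma A.2. By König's lemma its tree is finite, and hence is a derivation. ∎

**Lemma A.3 (Folding).** *Let $\mathsf P$ be flat, $B$ an infinite branch, and $Y$ the set of all its labels. Then $\mathrm{Fold}(B,Y)$ is a $\mathsf P$-counter-model of $\Lambda$.*

*Proof.* We identify nodes with the moments of the fold. **C1**, **C2** and **D1** hold by definition. For **C3**, take the $a$-types $t_1,\dots,t_n$ of labels $y_1,\dots,y_n\sim x_a$. Some $y$ satisfies $y\sim_iy_i$ for all $i$. By H1, its $a$-type is $R_{[i]}$-related to $t_i$ for each $i$.

We prove the following by induction on $\psi$.

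> Let $x=s(a,b)$ be defined, and let $(b,t)$ be a world with $(x,\psi)\in t$. If $a=b$, or $\psi$ is plain, or $\psi$ has depth $0$, then $(b,t)\Vdash_a\psi$.

Let $t$ be the $b$-type of $y$. For plain $\psi$ we may assume $a=b$, by H1.

*Literals.* The cases $p$ and $q_i$ ($i\geq1$) hold by definition. So do their negations, since by H2 an atom and its negation are never both claimed. If $\psi=q_0$, then $x\sim y\sim x_b$ by H2, and (1) gives $a=b$. If $\psi=\neg q_0$, then $x\not\sim x_b$, so $a\neq b$.

*Non-deontic operators.* The cases $\wedge,\vee,\Box,\Diamond$ follow from H3 and the induction hypothesis. If $\psi=[i]\chi$, each $R_{[i]}$-related type contains $(x,[i]\chi)$, and so contains $(x,\chi)$ by H3. If $\psi=\langle i\rangle\chi$, H3 gives $z\sim_iy$ with $z\rhd_x\chi$. The type of $z$ is $R_{[i]}$-related to $t$ by H1.

*Deontic operators.* Here $a=b$, and $\psi\in D(x_a)$ by H1. Since $\mathsf P$ is flat, the immediate subformula $\chi$ is plain or has depth $0$. The induction hypothesis for $\chi$ therefore applies at every node $c$ for which $s(a,c)$ is defined.

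Let $\psi=\otimes_i\chi$, and let $(c,t')\in O_i(a)$, where $t'$ is the $c$-type of $z$. Put $x'=s(a,c)$. Then $R_{\otimes_i}x'z$ by H2, and $\psi\in D(x')$ by (1). So $z\rhd_{x'}\chi$ by H3, whence $(c,t')\Vdash_a\chi$.

Let $\psi=\ominus_i\chi$. By H2 and H3, some $z$ has $z\rhd_{x_a}q_i$ and $z\rhd_{x_a}\chi$. If $z\sim x_a$, its $a$-type is a witness. Otherwise both nodes $(D(x_a),\psi,\varepsilon)$ exist, and one of them, $c$, differs from $a$. Then $s(a,c)$ is the source of $c$, and the $c$-type of $x_c$ is a witness. This ends the induction.

By H4 and the case $a=b$, the fold is based on a $\mathsf P$-frame and falsifies the formulae of $\Lambda$. The $R_\Box$- and $R_{[i]}$-atoms of $\Lambda$ hold by construction and H1. For $R_{\otimes_i}xy$ in $\Lambda$, let $a,b$ be the root nodes of $x,y$. Then $s(a,b)=x_a\sim x$, so $y\rhd_{s(a,b)}q_i$, as required. ∎

**Proof of Theorem 4.6.** Any fold has at most $\ell$ root nodes, each with at most $2^{\ell\sigma}$ types. It has at most $2\sigma2^\sigma$ other nodes, each with at most $2^{2\sigma}$ types. This gives the size bound.

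Suppose the search does not stop. By König's lemma it has an infinite branch $B$. The fold of Lemma A.3 is finite. Choose a finite initial segment $Y$ containing the labels of $\Lambda$, all bases and sources, and a label realizing each world. Bases and sources were chosen least, so $\mathrm{Fold}(B,Y)$ is the same counter-model.

This fold depends only on the restrictions of $\sim$ and $\rhd$ to $Y$. These are finite relations that grow along $B$, and each of their instances is witnessed at a finite stage. Hence $\mathrm{Fold}(B',Y)=\mathrm{Fold}(B,Y)$ for all sufficiently long finite initial parts $B'$ of $B$. The loop-check succeeds there, a contradiction.

Now let $\mathsf P=\mathsf P_{\mathsf X}$. Read bottom-up, the extra rules of $\mathsf{G3DS}_n\mathsf X$ are as follows.

- $(\mathsf{D2}_i)$ and $(\mathsf{D5}^1_i)$ add $R_{\otimes_i}xy$ with $y$ fresh.
- $(\mathsf{D3}_i)$ adds $R_\Box xy$, given $R_{\otimes_i}xy$.
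- $(\mathsf{D4}_i)$ adds $R_{\otimes_i}xz$, given $R_{\otimes_i}xy$ and $y\sim_iz$.
- $(\mathsf{D5}^2_i)$ does the same, provided $R_{\otimes_i}xy$ was introduced lower down by $(\mathsf{D5}^1_i)$.

Every occurrence of a formula with indexed atoms descends from one of
$$x:\otimes_i\neg q_i^x,\qquad x:\ominus_i\neg q_0^x,\qquad x:\ominus_i\langle i\rangle\neg q_i^x,\qquad x:\otimes_i\langle i\rangle\neg q_i^x,$$
which belong to **D2**, **D3**, **D4** and **D5** respectively. Indexed atoms occur only negated, so all leaves are instances of $(\mathsf{id})$.

After erasure, the rules $(\pi)$, $(\ominus_i)$ and $(\langle i\rangle)$ on these formulae become repetitions. Rule $(\otimes_i)$ becomes $(\mathsf{D2}_i)$ or $(\mathsf{D5}^1_i)$. A $(\neg q_k)$ task descending from the first formula was discarded, as its atom was already present. One descending from the second, third or fourth becomes $(\mathsf{D3}_i)$, $(\mathsf{D4}_i)$ or $(\mathsf{D5}^2_i)$. Its side condition was established when its ancestors were decomposed, and relational atoms persist. ∎

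## Appendix B. Complexity Proofs

A *choice frame* is a single moment with relations $R_{[i]}$ satisfying **C2** and **C3**. We use two published results.

- Satisfiability of depth-$0$ formulae on choice frames is NP-complete for $n=1$ and NEXPTIME-complete for $n\geq2$ [1].
- Satisfiability in the modal logic K is PSPACE-complete, and satisfiable formulae have finite tree models [9, 10].

Throughout, $\mathsf P$ is finite and flat.

Let $F$ be a $\mathsf{DS}_n$-frame and $G$ a choice frame. In the product $F\times G$, the relations $R_{[i]}$ are defined componentwise, while $R_\Box$ and $R_{\otimes_i}$ consult only the first component.

**Lemma B.1.** *If $F$ is a $\mathsf P$-frame, so is $F\times G$. If $\mathsf P$ is consistent, a plain formula of depth $0$ is satisfiable on a $\mathsf P$-frame iff it is satisfiable on a choice frame.*

*Proof.* **C1**–**C3** and **D1** hold componentwise. The projection to $F$ is a bounded morphism, and $O_k(m\times G)=O_k(m)\times G$. So postulates are preserved. For any moment $m$, the projection $m\times G\to G$ is a surjective bounded morphism for $\Box$ and the $[i]$. Pulling back a valuation gives one direction of the second claim, and restricting to a moment gives the other. ∎

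In the next three lemmas $n=1$, and we write $\otimes,\ominus,O$ for $\otimes_1,\ominus_1,O_1$.

**Lemma B.2.** *If some $\mathsf P$-frame violates **D3**, then $\mathsf P$-satisfiability of plain formulae is PSPACE-hard.*

*Proof.* Fix a $\mathsf P$-frame $F$ with moments $m\neq m'$ such that $U=O(m)\cap m'\neq\emptyset$. Take fresh atoms $e_0,e_1,\dots$. Translate K-formulae in negation normal form by maps $\tau_j$ that fix literals, commute with $\wedge$ and $\vee$, and satisfy
$$\tau_j(\Box_{\mathrm K}\phi)=\otimes(\neg e_{j+1}\vee\tau_{j+1}\phi),\qquad\tau_j(\Diamond_{\mathrm K}\phi)=\ominus(e_{j+1}\wedge\tau_{j+1}\phi).$$
A model of $\tau_0\phi$ yields a K-model of $\phi$: let $(w,j)$ see $(v,j+1)$ iff $R_\otimes wv$ and $v\Vdash e_{j+1}$.

Conversely, take a finite tree model. For each node $t$, at level $j$, we build a $\mathsf P$-model $M_t$ with a moment $m_t$ throughout which $e_j$ holds, as does $\tau_j\phi$ for every $\phi$ true at $t$. We proceed from the leaves.

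Start with a copy of $F$ in which exactly $e_j$ and the atoms true at $t$ hold at every world, and let $m_t=m$. For each child $u$, add a disjoint copy of $M_u\times m'$, with the valuation pulled back from $M_u$. Then add $m_u\times U$ to $O(m)$.

The added parts are generated submodels, and satisfy $\mathsf P$ by Lemma B.1. The projection $m_u\times m'\to m'$ is a bounded morphism for $\Box$ and $[1]$ that respects $q_0$ and $q_1$ as evaluated from $m$. So each new ideal world of $m$ agrees with an old one on all postulates of depth $0$. By flatness, $\mathsf P$ still holds at $m$. It also holds at the other moments of $F$, whose choices and ideal worlds are unchanged.

The ideal worlds of $m$ satisfying $e_{j+1}$ are exactly the new ones, and each child contributes at least one. The required property of $m_t$ follows by induction on $\phi$. ∎

For the upper bound we guess only the moments named in $\Lambda$. Let $r$ be an atom not occurring under a deontic operator in $\Lambda$. Let $\theta^\circ$ result from $\theta$ by substituting $r$ for $q_1$ and $\bot$ for $q_0$.

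Consider a finite $\mathsf{DS}_1$-model $K$, with an interpretation $I$ and a set $D_m$ of deontic members of $\Sigma$ for each moment $m$. Define $\Vdash^*_m$ like $\Vdash_m$, except that a deontic formula holds in a moment $m'$ iff it belongs to $D_{m'}$. These data form a *core* for $\Lambda$ if:

- **K1** The relational atoms of $\Lambda$ hold, $I(x)\Vdash^*\neg\phi$ for each $x:\phi$ in $\Lambda$, and $w\Vdash^*_m\pi$ for all $m$, $w\in m$ and $\pi\in\mathsf P$.
- **K2** If $\otimes\chi\in D_m$, then $u\Vdash^*_m\chi$ for all $u\in O(m)$.
- **K3** If $\ominus\chi\in D_m$, then either $u\Vdash^*_m\chi$ for some $u\in O(m)$, or the following formula is $\mathsf P$-satisfiable:
$$\rho(m,\chi)=r\wedge\chi^\circ\wedge\bigwedge_{\otimes\theta\in D_m}\Box(\neg r\vee\theta^\circ).$$

**Lemma B.3.** *If $\Lambda$ has a core, it has a $\mathsf P$-counter-model. If it has a $\mathsf P$-counter-model $M$, it has a core with at most $6\ell^3\sigma^2$ worlds. If $M$ satisfies **D3**, this core needs only the first alternative of K3.*

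*Proof.* Call $(m,w,\psi)$, with $\psi\in\Sigma$, *admissible* if $w\in m$, or $\psi$ is plain, or $\psi$ has depth $0$. For an admissible triple with deontic $\psi$ we may assume $w\in m$. By flatness, the immediate subformula of such a $\psi$ is plain or has depth $0$.

Suppose a core is given. For each use of the second alternative of K3, add a disjoint $\mathsf P$-model satisfying $\rho(m,\chi)$ at a world of some moment $m'$. Add the $r$-worlds of $m'$ to $O(m)$. The added models are generated submodels. For $u\in m'$ and $\theta$ plain or of depth $0$, we have $u\Vdash_m\theta$ iff $u\Vdash\theta^\circ$.

By induction, $w\Vdash^*_m\psi$ implies $w\Vdash_m\psi$ for all admissible triples in $K$. Only the deontic cases need comment. For $\otimes\chi$, use K2 inside $K$ and the boxed conjuncts of $\rho$ outside $K$. For $\ominus\chi$, use K3. By K1, the result is a $\mathsf P$-counter-model.

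Conversely, suppose $M,I$ is given, and call the moments of the worlds $I(x)$ *named*. For named $m$, let $D_m$ consist of the deontic members of $\Sigma$ true in $m$ under $\Vdash_m$. Select:

1. the worlds $I(x)$, for the labels $x$ of $\Lambda$;
2. for each named $m$ and $\ominus\chi\in D_m$, a witness inside $m$, if there is one;
3. for all named $m,m'$, a witness for each $\Diamond\chi\in\Sigma$ true in $m'$ under $\Vdash_m$;
4. for each world selected in steps 1–3 and each named $m$, a witness for each $\langle1\rangle\chi\in\Sigma$ true there under $\Vdash_m$.

Let $K$ be the restriction of $M$ to these worlds, of which there are at most $3\ell^2\sigma(1+\ell\sigma)$. With one agent, **C3** is automatic. A world from step 4 shares its choice with an earlier one, so it needs no further witnesses. By induction, $w\Vdash_m\psi$ implies $w\Vdash^*_m\psi$ for admissible triples. This gives K1 and K2.

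If $\ominus\chi\in D_m$ has a witness in $m$, as it must under **D3**, step 2 gives the first alternative of K3. Otherwise it has a witness $u\notin m$. Reinterpreting $r$ as $O(m)$ makes $\rho(m,\chi)$ true at $u$ in $M$. ∎

**Lemma B.4.** *For fixed consistent $\mathsf P$, the existence of a $\mathsf P$-counter-model is decidable in PSPACE. It is in NP if all $\mathsf P$-frames satisfy **D3**.*

*Proof.* Under **D3**, guess a small core using only the first alternative of K3, and verify it in polynomial time.

In general, enumerate all candidates of the size given in Lemma B.3. Test a formula $\rho$ of depth $0$ by Lemma B.1 and [1]. Test any other $\rho$ by a recursive call on $\vdash x:\neg\rho$, which has smaller depth than the current input. The same $r$ can be used throughout, since it never enters the scope of a deontic operator.

At every level, the deontic members of $\Sigma$ belong to the original $\Sigma$. Hence each $\rho$ has length at most quadratic in the size of the original input. The recursion has linear depth and uses polynomial space per level. ∎

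**Proof of Theorem 5.1.** By Lemma A.1 and Theorem 4.6, an invalid sequent has a counter-model of exponential size. Guess it. Checking **C3** takes time $|W|^{O(n)}$, and checking the remaining conditions and $\Lambda$ takes time polynomial in $|W|$ and the input. This gives the coNEXPTIME bound, uniformly in $n$ and $\mathsf P$.

Lemma B.4 gives the other upper bounds. The lower bounds already hold for formulae: use Lemma B.1 and [1] in cases 1 and 3, and Lemma B.2 in case 2. ∎

## Appendix C. Undecidability Proofs

Let $\mathbf e_1=(1,0)$ and $\mathbf e_2=(0,1)$. The following problem is undecidable [3]: given a finite set $T$ and $T_1,T_2\subseteq T^2$, is there a *tiling* $\tau:\mathbb N^2\to T$ with $(\tau(z),\tau(z+\mathbf e_j))\in T_j$ for all $z$ and $j$?

We use atoms $u$, $f$, and $p_{g,t}$ for $g\in\mathbb Z_5^2$ and $t\in T$. Put $\kappa_g=\bigvee_tp_{g,t}$ and
$$\chi_0=\bigvee_{g,t}\Box\Big(p_{g,t}\wedge\bigwedge_{(g',t')\neq(g,t)}\neg p_{g',t'}\Big)\ \wedge\ \Diamond[1]u\ \wedge\ \Box\langle1\rangle f .$$
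Here 'choice' means 1-choice, and a choice is *marked* if $u$ holds throughout it. A moment satisfying $\chi_0$ has a unique *colour* $g$ and *tile* $t$. It has a marked choice, and each of its choices contains an $f$-world.

**Lemma C.1.** *Let $Z$ be a non-empty set of moments satisfying $\chi_0$, with a binary relation $G$. Call $y\in Z$ a $j$-successor of $x\in Z$ if $G(x,y)$ and the colour of $y$ is that of $x$ plus $\mathbf e_j$. A tiling exists provided that:*

1. *each $x\in Z$ has a 1-successor and a 2-successor;*
2. *the tiles of a moment and of any $j$-successor form a pair in $T_j$;*
3. *if $y$ is a 1-successor of $x$, and $x',y'$ are 2-successors of $x,y$ respectively, then $G(x',y')$.*

*Proof.* Choose $m_{0,0}\in Z$. Choose each $m_{a+1,0}$ as a 1-successor of $m_{a,0}$, and each $m_{a,b+1}$ as a 2-successor of $m_{a,b}$. By condition 3 and induction on $b$, $m_{a+1,b}$ is a 1-successor of $m_{a,b}$. By condition 2, the tiles of these moments form a tiling. ∎

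Conversely, a tiling $\tau$ determines *grid moments*, one for each $z\in\mathbb N^2$. Each has six worlds, divided into the choices $\{a_0,a_1\}$, $\{b_0,b_1\}$, $\{c_0,c_1\}$. Other agents have one choice per moment. The atom $u$ holds at $c_0,c_1$, and $f$ holds at $a_1,b_1,c_1$. The colour is $z\bmod5$ and the tile is $\tau(z)$. Then $\chi_0$ holds everywhere. We write $d$ for the taxicab distance. Ideal sets not specified below are empty.

**Proof of Theorem 5.3 for $n\geq1$.** Write $\otimes,\ominus,q,O$ for $\otimes_1,\ominus_1,q_1,O_1$, and put
$$\mathsf A=\Diamond[1]q,\qquad\mathsf B=\Box\langle1\rangle q,\qquad\mathsf C=\Box(\neg q\vee[1]q).$$
For moments $x,y$, write $\mathsf A(x,y)$ if $\mathsf A$ holds in $y$ under $\Vdash_x$, and likewise for $\mathsf B$ and $\mathsf C$. These say, respectively, that $O(x)\cap y$ includes a choice, meets every choice of $y$, and is a union of choices. Write $x\to y$ if $O(x)$ meets $y$. Let $\mathsf P$ consist of:

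- **U1** $\otimes\ominus q_0$
- **U2** $\otimes\otimes\Diamond q$
- **U3** $\otimes(\mathsf B\vee\otimes(\neg q_0\vee\langle1\rangle q))$
- **U4** $\otimes(\neg\mathsf B\vee\otimes(\langle1\rangle q\vee\mathsf C))$
- **U5** $\otimes(\neg\mathsf C\vee\otimes(\langle1\rangle q\vee\mathsf A))$

U1 and U2 say that $\to$ is symmetric and transitive. Let $E=\{\pm\mathbf e_1,\pm\mathbf e_2\}\subseteq\mathbb Z_5^2$. Let $\chi$ be the conjunction of $\chi_0$ and all instances of:

- **T1** $\kappa_g\to\otimes(\kappa_h\to\neg[1]u)$, for $h-g\notin E$
- **T2** $\kappa_g\to\otimes(\kappa_h\to\neg f)$, for $h-g\in E$
- **T3** $\kappa_g\to\ominus(\kappa_{g+\mathbf e_j}\wedge[1]u)$
- **T4** $p_{g,t}\to\otimes(p_{g+\mathbf e_j,t'}\to\neg[1]u)$, for $(t,t')\notin T_j$

We show that $\ominus\top\wedge\otimes\Box\chi$ is $\mathsf P$-satisfiable iff a tiling exists.

*From a model to a tiling.* Suppose the formula holds in $m_0$, and let $Z=\{x\mid m_0\to x\}$. Then $Z\neq\emptyset$, and $\chi$ holds throughout $Z$. By U1 and U2, $Z$ is closed under $\to$, and $x\to y$ for all $x,y\in Z$.

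Let $G(x,y)$ mean that $O(x)$ meets a marked choice of $y$. T3 and T4 give conditions 1 and 2 of Lemma C.1. Clearly $\mathsf B(x,y)$ implies $G(x,y)$. By T1, $G(x,y)$ implies that the colours differ by an element of $E$. By T2, such a difference excludes $\mathsf A(x,y)$.

Suppose $G(x,y)$. Apply U3 at $y$ to an ideal world in $x$. Either $\mathsf B(y,x)$, or every choice of $y$ that meets $O(x)$ also meets $O(y)$. The latter gives $G(y,y)$, which is impossible since $0\notin E$. So $G(x,y)$ implies $\mathsf B(y,x)$. Hence $G$ and $\mathsf B$ coincide on $Z$ and are symmetric.

Now take $x,y,x',y'$ as in condition 3. Since $\mathsf B(x',x)$, U4 makes $\langle1\rangle q\vee\mathsf C$ true under $\Vdash_{x'}$ throughout $O(x)$. As $O(x)$ meets every choice of $y$, we get $\mathsf B(x',y)$ or $\mathsf C(x',y)$. The colours differ by $(1,-1)\notin E$, so $\mathsf C(x',y)$.

In the same way, U5 and $\mathsf B(y,y')$ give $\mathsf B(x',y')$ or $\mathsf A(x',y')$. These colours differ by $\mathbf e_1$, which excludes $\mathsf A$. Thus $G(x',y')$, and a tiling exists.

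*From a tiling to a model.* On the grid moments, define $O$ as follows.

| $d(x,z)$ | $O(x)\cap z$ | True among $\mathsf A,\mathsf B,\mathsf C$ |
|---|---|---|
| $1$ | $a_0,b_0,c_0$ | $\mathsf B$ |
| $0$ or $2$ | $a_0,a_1,b_0,b_1$ | $\mathsf A,\mathsf C$ |
| $3$ | $a_0,a_1,b_0$ | $\mathsf A$ |
| $\geq4$ | $a_0,b_0$ | none |

The relation $\to$ is universal, so U1 and U2 hold. A world of $O(y)\cap z$ falsifies $\langle1\rangle q$ under $\Vdash_x$ only if $d(y,z)=1$ and $d(x,z)\neq1$. Consider that situation.

- If $z=x$, then $\mathsf B(x,y)$. This gives U3.
- If $\mathsf B(x,y)$, then $d(x,z)\in\{0,2\}$, so $\mathsf C(x,z)$. This gives U4.
- If $\mathsf C(x,y)$, then $d(x,z)=3$, so $\mathsf A(x,z)$. This gives U5.

Marked choices are met exactly at distance one, which gives T1, T3 and T4. If the colours differ by an element of $E$, the distance is $1$ or at least $4$, which gives T2. So the formula holds everywhere. ∎

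**Proof of Theorem 5.3 for $n\geq2$, with positive postulates.** Write $x\to_iy$ if $O_i(x)$ meets $y$. Let $\mathsf P$ consist of:

- **V1** $\otimes_2\ominus_2q_0$
- **V2** $\otimes_2\otimes_2\Diamond q_1$
- **V3** $\otimes_1(\Box q_1\vee\otimes_2\Diamond q_1)$
- **V4** $\otimes_1(\Diamond[1]q_1\vee\Diamond q_2)$

Let $\chi'$ be the conjunction of $\chi_0$ and all instances of
$$\kappa_g\to\otimes_1(\kappa_{g+\mathbf e_1}\to\neg f),\qquad\kappa_g\to\otimes_1(\kappa_{g+(1,-1)}\to\neg u),$$
$$\kappa_g\to\ominus_2\kappa_{g+\mathbf e_j},\qquad p_{g,t}\to\otimes_2\neg p_{g+\mathbf e_j,t'}\quad\text{for }(t,t')\notin T_j.$$
We show that $\ominus_1\top\wedge\otimes_1(\neg u\wedge\Box\chi')$ is $\mathsf P$-satisfiable iff a tiling exists.

Suppose the formula holds in $m_0$. Let $Z=\{x\mid m_0\to_1x\}$ and $G={\to_2}$. Each $x\in Z$ has a $u$-world, which lies outside $O_1(m_0)$. So by V3, $Z$ is closed under $\to_2$. Conditions 1 and 2 of Lemma C.1 then follow from $\chi'$.

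For condition 3, V1 gives $x'\to_2x$, and V2 gives $x'\to_1y$. By $\chi'$, the set $O_1(x')$ omits the $u$-worlds of $y$, so V3 gives $x'\to_1y'$. It also omits the $f$-worlds of $y'$, and so includes no choice of $y'$. Now V4 gives $x'\to_2y'$.

Conversely, take the grid moments of a tiling. Let $O_2(x)$ be the union of the moments at distance one from $x$, and put
$$O_1(x)\cap z=\begin{cases}\{a_0\}&\text{if }z-x=\mathbf e_1,\\ \{a_0,a_1\}&\text{if }z-x=(1,-1),\\ z&\text{for all other }z\text{ with }d(x,z)\le3,\\ \emptyset&\text{if }d(x,z)\geq4.\end{cases}$$
Add a one-world moment $m_0$ whose set $O_1(m_0)$ consists of the worlds $a_0,a_1$ of all grid moments.

V1 and V2 hold because distance is symmetric and two steps cover distance at most two. At a grid moment $x$, V3 needs checking only for the first two cases, where all neighbours of $z$ lie within distance three of $x$. V4 needs checking only for the first case, where $x\to_2z$. At $m_0$ both hold because $O_1(m_0)$ includes a choice of every grid moment.

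Finally, a vector of taxicab length at most three that is congruent modulo 5 to $\mathbf e_1$ or $(1,-1)$ equals that vector. So $\chi'$ holds in all grid moments, and the formula holds in $m_0$. ∎
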